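# How small can the tables be? Learning generic belief networks from low order marginals

Claude

*Autonomous unpublished manuscript*

**Abstract**

To learn belief networks with up to $d$ parents per node, independence tests and scoring metrics use joint tables on at least $d+1$ variables. We determine how small the tables can be if a null set of parameter values is disregarded. We assume that $d$ is known, that no variable is hidden, and that all variables have the same number $m$ of states. The least number of variables per table is then $(1-1/m)d$, up to an error of $\sqrt d+3$. For binary variables we determine it to within two: it is $d/2+c\sqrt d+O(1)$, with $c\approx0.337$. The upper bound comes from an algorithm that recovers the equivalence class from exact tables, needs no ordering of the variables, and makes polynomially many arithmetic operations for fixed $d$ and $m$. The lower bound applies to every method, even when an ordering is given.

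## 1. Introduction

A belief network describes a joint distribution by a directed acyclic graph (dag) and one conditional probability table per node [18]. Recovering the graph from data is the basic learning problem for these models. In practice the data are consulted through contingency tables on a few variables at a time. Large tables are mostly empty, and they do not exist at all when each study or published summary covers only some of the variables.

For this reason de Campos and Huete [10] proposed to extract as much as possible from independence tests on two and three variables. They observed that such tests can justify removing an arrow even when its endpoints are separated only by larger sets. Their algorithm nevertheless ends with tests of higher order, and it needs an ordering of the variables. This leaves the question behind their work unanswered: how many variables must be observed together in order to learn a network?

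If nodes have up to $d$ parents, the apparent answer is $d+1$, the size of a family. We show that for almost all parameter values the answer is $(1-1/m)d+O(\sqrt d)$, where $m$ is the common number of states. For binary variables and large $d$, this is about half a family. Tables of this size need not determine the conditional probabilities, and the independences that they display need not determine the graph. The graph is determined by algebraic relations between different tables.

Sections 1.1 and 1.2 give notation and earlier work. Section 2 develops the algorithm, and Section 3 shows that much smaller tables are insufficient. Section 4 discusses the scope of the results. All proofs are in Appendix A.

### 1.1. Preliminaries

Let $U$ be a set of $n$ variables, each with states $0,\dots,m-1$, where $m\ge2$. In a dag $G$ on $U$, the parent set of $x$ is $\Pi(x)$ and its *family* is $\mathrm{Fa}(x)=\Pi(x)\cup\{x\}$. The *in-degree* of $G$ is $\max_x|\Pi(x)|$. A *sink* is a node without children, and a node is not its own descendant.

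The *parameters* $\theta$ are the numbers $P(x=j\mid\pi(x))$ with $j\ne0$. They range over the open set on which all conditional probabilities are positive. The marginal of $P$ on $A\subseteq U$ is $P_A$. Configurations are written in bold, and $[E]$ is the indicator of the event $E$.

The statement $I(u,v\mid Z)$ says that $u$ and $v$ are independent given $Z$, and its *order* is $|Z|$. Two dags are *equivalent* if they have the same d-separations. An arrow $x\to y$ is *covered* if $\Pi(y)=\mathrm{Fa}(x)$. Reversing a covered arrow produces an equivalent dag [5].

**Definition 1.1.** The *$r$-tables* of $P$ are its marginals on at most $r$ variables. The space $L_r(A)$ is the linear span of the real functions that depend on at most $r$ variables of $A$.

Knowing the $r$-tables amounts to knowing the expectations of all functions in $L_r(U)$. Let $B_k$ be a binomial variable with $k$ trials and success probability $1-1/m$. For $|A|=k$,

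$$\dim L_r(A)=\sum_{i\le r}\binom ki(m-1)^i=m^k\Pr(B_k\le r).\tag{1}$$

We shall use the upper quartile

$$\rho_m(k)=\min\{s\in\mathbb Z:\ \Pr(B_k>s)<1/4\}.$$

**Definition 1.2.** The number $r^*(d,m)$ is the least $r$ for which some rule, given only the $r$-tables, returns a dag equivalent to $G$, for every $n$, every $G$ of in-degree at most $d$, and Lebesgue almost every $\theta$.

We call $P$ *generic for $G$* if it factorizes according to $G$ with parameters that are algebraically independent over $\mathbb Q$. Almost every $\theta$ has this property. Discarding a null set is also the usual justification of dag-isomorphism, or faithfulness [15].

### 1.2. Learning belief networks from small tables

Scoring metrics are computed from the tables of candidate families, with up to $d+1$ variables [7]. Independence-based methods [19] can work with tables on $d+2$ variables [21]. Two lines of research concern smaller tables.

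- *Low order independences.* Wienöbst and Liśkiewicz [20] completed the removal rule of [10], extended it to any fixed order and dispensed with the ordering. Kocaoglu [13] characterized the corresponding equivalence of dags. The truth values of independences cannot take us below $d+1$ variables, even generically. A complete dag on $d+1$ nodes, and the same dag without the arrow between its last two nodes, differ only in a statement involving all the variables.
- *Limited marginals.* Budroni, Miklin and Chaves [3] studied when causal structures are indistinguishable from a given collection of marginals. The recent paper [4] constructs faithful distributions, with non-equivalent dags of in-degree at most $d$, whose $d$-tables coincide. Thus $d+1$ variables are necessary if every faithful distribution must be handled.

Our algorithm shows that this last obstruction is confined to a null set once $d$ is large enough relative to $m$. For binary variables, $d\ge6$ suffices.

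Several ingredients have precedents. Generic identifiability is a standard notion in algebraic statistics [1,11]. Centered test functions for conditional independence go back to Daudin [9]. Proposition 1 adapts an argument of Connelly [6] from rigidity theory. The count that produces multipliers of low degree resembles the one used for algebraic immunity [8]. Recursive removal of nodes is used for structure learning in [16].

## 2. A learning algorithm based on tables of low order

Throughout this section $d\ge1$, the dag $G$ has in-degree at most $d$, and

$$s=\rho_m(d-1),\qquad r=s+3.$$

All independence statements considered have order at most $d$.

### 2.1. Outline of the algorithm

An example shows how a statement of high order can leave a trace in small tables. Take binary variables with arrows $y\to z_i\to x$ for $i=1,\dots,k$, and let $Z=\{z_1,\dots,z_k\}$. Put

$$\lambda_0=\frac{P(y=1)}{P(y=0)},\qquad \lambda_i(z_i)=\frac{P(z_i\mid y=1)}{P(z_i\mid y=0)}.$$

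The odds of $y$ given $Z$ are $\lambda_0\lambda_1\cdots\lambda_k$. Splitting this product in two, define

$$\psi=[y=1]\prod_{1\le i\le k/2}\lambda_i^{-1}-[y=0]\,\lambda_0\prod_{i>k/2}\lambda_i .$$

Then $E[\psi\mid Z]=0$, so $I(x,y\mid Z)$ implies $E[x\psi]=0$. This equation involves only tables on $\lceil k/2\rceil+2$ variables. It fails generically when the arrow $y\to x$ is added, because $E[y\psi]>0$. For $k=2$, tables on three variables therefore decide an arrow that the independences of order 0 and 1 leave undecided.

In a general network the odds do not factorize, and the small tables may not even determine them. We proceed in three stages. First, we ask whether the small tables extend to a larger one that satisfies a given statement. Second, we give a condition under which such an extension is evidence about the true graph. Third, we use this evidence to find a sink, remove it and repeat.

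### 2.2. Fitting an independence statement

**Definition 2.1.** Let $A=Z\cup\{u,v\}$. A *fit* of $I(u,v\mid Z)$ is a strictly positive distribution $R$ on $A$ that satisfies the statement and has the same $r$-tables as $P_A$. A *residual* of $R$ is a function $\varphi\in L_r(A)$ such that

$$E_R[\varphi\mid u,Z]=E_R[\varphi\mid v,Z]=0.$$

A true statement has the fit $P_A$, but a false statement may have a fit too. For instance, let $u$ and $v$ be independently perturbed copies of the parity of $d$ fair coins $Z$. This distribution satisfies $I(u,v\mid Z)$. Its $d$-tables are also those of a network in which $u\to v$ is the only arrow.

Even a fit of a false statement, however, gives correct information about a generic network. For $q\in A$, write $\Delta_q\varphi=\varphi|_{q=1}-\varphi|_{q=0}$.

**Proposition 1.** *Let $P$ be generic for $G$, and let $\varphi$ be a residual of any fit of a statement with variable set $A$. If $q\in A$ has no descendant in $A$, then $E_P[f\,\Delta_q\varphi]=0$ for every function $f$ of $\Pi(q)\cap A$.*

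### 2.3. Removing arrows

The expectation in Proposition 1 can be checked whenever its integrand belongs to $L_r(A)$.

**Definition 2.2.** The statement $I(u,v\mid Z)$ is *certified at* $q\in A=Z\cup\{u,v\}$ if it has a fit $R$ and a residual $\varphi$ such that

$$h=\Delta_q\varphi\prod_{p\in\{u,v\}\setminus\{q\}}[p=1]$$

belongs to $L_r(A)$ and $E_R[h]\ne0$.

This property depends only on the $r$-tables of $P_A$.

**Proposition 2.** *Let $P$ be generic for $G$. If $q\in A$ has no descendant in $A$ and $\{u,v\}\subseteq\mathrm{Fa}(q)$, then $I(u,v\mid Z)$ is not certified at $q$.*

The main difficulty lies in the opposite direction: *are enough true statements certified?* We first show that a function like $\psi$ in Section 2.1 exists in every generic network, however the variables are connected.

**Proposition 3.** *Let $P$ be generic for $G$, let $|Z|\le d$ and let $v\notin Z$. There is a function $\psi(v,Z)$ such that $\psi(j,\cdot)\in L_{s+1}(Z)$ for every state $j$, and*

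$$E_P[\psi\mid Z]=0,\qquad E_P\big[[v=1]\psi\big]\ne0.$$

**Proposition 4.** *Let $P$ be generic for $G$. Suppose that $I(u,v\mid Z)$ holds in $P$, that $Z\subseteq\Pi(u)$, and that $v$ is not a descendant of $u$. Then the statement is certified at each of its variables.*

These results settle the setting of [10], where a topological ordering is given. For generic $P$ and $y$ preceding $x$, the arrow $y\to x$ is absent if and only if some statement $I(x,y\mid Z)$, with $Z$ preceding $x$, is certified at $x$.

### 2.4. Finding a sink

Without an ordering, we do not know where the descendant condition of Proposition 2 holds. The following result lets us remove possible descendants from a conditioning set.

**Proposition 5.** *Let $P$ be generic for $G$, let $x$ be a sink, and let $q\in Z\subseteq\Pi(x)$ and $y\notin\mathrm{Fa}(x)$. If $I(q,y\mid (Z\setminus\{q\})\cup\{x\})$ has a fit, then $I(q,y\mid Z\setminus\{q\})$ holds in $P$.*

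Consider a candidate sink $x$ with a candidate parent set $Q\subseteq U\setminus\{x\}$, where $|Q|\le d$. Put $F=Q\cup\{x\}$. For $y\notin F$, let $\mathcal Z_y$ be the smallest collection of sets that contains $Q$ and is closed under this rule:

> If $q\in Z\in\mathcal Z_y$ and $I(q,y\mid (Z\setminus\{q\})\cup\{x\})$ has a fit, then $Z\setminus\{q\}\in\mathcal Z_y$.

**Definition 2.3.** The pair $(x,Q)$ is *admissible* if:

- **(A1)** no statement $I(u,v\mid Z)$ with $u,v\in F$ and $x\in Z\cup\{u,v\}$ is certified at $x$;
- **(A2)** for all $y\notin F$ and $Z\in\mathcal Z_y$, the statement $I(x,y\mid Z)$ is certified at each of its variables.

**Proposition 6.** *Let $P$ be generic for $G$. If $x$ is a sink, then $(x,\Pi(x))$ is admissible. Conversely, if $(x,Q)$ is admissible, then reversals of covered arrows turn $G$ into a dag in which $x$ is a sink with parent set $Q$.*

### 2.5. The algorithm

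The procedure is shown in Fig. 1. Admissibility *within* $W$ means that only variables of $W$ are used in Definition 2.3.

```
Input: d and the r-tables of P
1. For every statement of order at most d, decide whether it
   has a fit and at which of its variables it is certified.
2. W <- U
3. WHILE W is not empty DO
     3.1. Find a pair (x,Q) admissible within W
          (report failure if there is none).
     3.2. Make Q the parent set of x.
     3.3. Remove x from W.
4. Return the resulting dag.
```

Fig. 1. Learning from $r$-tables.

Step 1 reasons about hypothetical tables on up to $d+2$ variables, but the only data it uses are the $r$-tables.

**Theorem 1.** *Let all variables have $m\ge2$ states, and let $r=\rho_m(d-1)+3$. For every dag $G$ of in-degree at most $d$ there is a non-zero polynomial $f_G$ with the following property. Whenever $f_G(\theta)\ne0$, the algorithm, given $d$ and the exact $r$-tables, returns a dag equivalent to $G$. For fixed $d$ and $m$ it uses $O(n^{d+3})$ arithmetic operations and comparisons.*

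The tables may also be estimated, and different tables may come from different samples.

**Corollary 1.** *In the setting of Theorem 1, suppose that each $r$-table is estimated from $N$ independent observations. Step 1 can be modified so that, for every such $G$ and almost every $\theta$, the output is equivalent to $G$ with probability tending to one as $N\to\infty$.*

## 3. How small can the tables be?

Now let $r$ be arbitrary. Let $G_1$ be a complete dag on $d+1$ nodes, and obtain $G_0$ by deleting the arrow between its last two nodes. These dags are not equivalent, have in-degree at most $d$, and share a topological ordering.

**Theorem 2.** *Suppose that either*

*(a) $\Pr(B_{d-1}\le r)\le1/m$, or*

*(b) $m=2$ and $r<\rho_2(d+1)$.*

*Then no rule based on the exact $r$-tables is correct for almost all parameters of both $G_0$ and $G_1$.*

**Corollary 2.** *For all $d\ge1$ and $m\ge2$,*

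$$\left|r^*(d,m)-\left(1-\tfrac1m\right)d\right|\le\sqrt d+3 .$$

*For binary variables,*

$$\rho_2(d+1)\le r^*(d,2)\le\rho_2(d+1)+2 .$$

*In particular, $r^*(d,2)=d/2+\frac12\Phi^{-1}(3/4)\sqrt d+O(1)$, where $\Phi$ is the standard normal distribution function.*

Table 1 gives some values.

Table 1. Variables per table for binary networks.

| In-degree $d$ | 6 | 8 | 10 | 20 | 50 |
|---|---|---|---|---|---|
| Size of a family | 7 | 9 | 11 | 21 | 51 |
| Sufficient (Theorem 1) | 6 | 7 | 9 | 14 | 30 |
| Necessary (Theorem 2) | 4 | 6 | 7 | 12 | 28 |

## 4. Concluding remarks

De Campos and Huete showed that low order independences have consequences of higher order. The tables from which those independences are computed have many more. For generic binary networks of in-degree at most $d$, tables on $d/2+O(\sqrt d)$ variables determine the equivalence class. Our algorithm comes within two variables of the smallest size available to any method.

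The results concern the size of the tables, and we claim no reduction in the number of observations. Corollary 1 gives consistency without a uniform rate. Step 1 uses quantifier elimination, so its cost may grow very quickly with $d$ and $m$. Finally, the proof of Proposition 3 uses the assumption that all variables have the same number of states. Unequal state spaces, hidden variables and a practical numerical form of the certificates remain open.

## Appendix A

We use four elementary facts.

**(F1)** A rational function of $\theta$ over $\mathbb Q$ that vanishes at a generic point vanishes identically. Hence a matrix of such functions has the same rank at all generic points, and this is its maximum rank.

**(F2)** Permuting the states of a variable acts on $\theta$ by an invertible affine map over $\mathbb Q$. It therefore preserves genericity. It also preserves the spaces $L_\ell(A)$.

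**(F3)** A *derivation* is an additive map $D:\mathbb R\to\mathbb R$ with $D(ab)=aDb+bDa$. If $t_1,\dots,t_k$ are algebraically independent over a subfield $K$, there is a derivation that vanishes on $K$ and takes any prescribed values at the $t_i$. Indeed, one extends the $t_i$ to a transcendence basis and uses the fact that derivations extend to algebraic extensions in characteristic zero. Derivations are applied to vectors entrywise.

**(F4)** Let $s=\rho_m(d-1)$. Suppose that $|Y|\le d-1$ and $\ell=s$, or that $|Y|\le d$ and $\ell=s+1$. For any functions $a,b$ of $Y$ there is a function $g\ne0$ with

$$g,\ ga,\ gb,\ gab\in L_\ell(Y).$$

Indeed, $\Pr(B_d>s+1)\le\Pr(B_{d-1}>s)<1/4$. By (1), each of the four requirements imposes fewer than $m^{|Y|}/4$ linear conditions on $g$.

### Proof of Proposition 1

Perturb the conditional table of $q$ in the direction $f\cdot([q=1]-[q=0])$, leaving the other tables fixed. By (F3), there is a derivation $D$ for which $D\theta$ is this direction. Since $P_A$ is polynomial in $\theta$ over $\mathbb Q$, the vector $DP_A$ is the corresponding directional derivative. The node $q$ has no descendant in $A$, so

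$$DP_A=P_{A\setminus\{q\}}\cdot f\cdot([q=1]-[q=0]).$$

Therefore $\sum\varphi\,DP_A=E_P[f\,\Delta_q\varphi]$, where the sum runs over the configurations of $A$.

Let $R$ be the fit, and let $I(u,v\mid Z)$ be its statement. All marginals of $P_A-R$ on at most $r$ variables vanish. By additivity, so do those of $DP_A-DR$. As $\varphi\in L_r(A)$, it follows that $\sum\varphi\,DP_A=\sum\varphi\,DR$.

Finally, $R=R_1R_2$ with positive functions $R_1(u,Z)$ and $R_2(v,Z)$. Hence

$$\sum\varphi\,DR=E_R\!\left[\varphi\,\frac{DR_1}{R_1}\right]+E_R\!\left[\varphi\,\frac{DR_2}{R_2}\right]=0,$$

by the definition of a residual. $\square$

### Proof of Proposition 2

For any fit $R$ and residual $\varphi$ with $h\in L_r(A)$, we have $E_R[h]=E_P[h]$. The variables in $\{u,v\}\setminus\{q\}$ are parents of $q$, so $E_P[h]=0$ by Proposition 1. $\square$

### Proof of Proposition 3

**(i) Reduction to a rank condition.** Let $V$ consist of $Z\cup\{v\}$ and its ancestors. Delete $Z$ from the moral graph of $G[V]$, and let $C$ be the component containing $v$. By the moralization criterion [14], $P(v\mid Z)$ depends only on the members of $Z$ that are adjacent to $C$ in this moral graph. It suffices to find $\psi$ as a function of $v$ and these members. We rename their set $Z=\{z_1,\dots,z_k\}$, keeping $V$ and $C$ unchanged.

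If $k=0$, take $\psi=[v=1]-P(v=1)$. Assume that $k\ge1$, write $P_j(\mathbf z)=P(v=j,\mathbf z)$, and consider the linear map

$$\Lambda:L_{s+1}(Z)^m\to\mathbb R^{m^k}\times\mathbb R,\qquad
(\psi_j)_j\mapsto\Big(\sum_jP_j\psi_j,\ \sum_{\mathbf z}P_1(\mathbf z)\psi_1(\mathbf z)\Big).$$

A preimage of $(0,1)$ gives the required function. The entries of $\Lambda$ are polynomials in $\theta$. By (F1), it suffices to show that $\Lambda$ is onto for one real value of $\theta$. For this purpose the conditional tables may have negative entries, provided that their rows sum to one.

**(ii) A family of parameter values.** Let $Z_1$ consist of the members of $Z$ with a parent in $C$, and let $Z_0=Z\setminus Z_1$. Every child in $V$ of a node of $C$ belongs to $C\cup Z_1$. Consequently each member of $Z_0$ has a child in $C\cup Z_1$.

Form a subgraph $H$ of $G$ on $C\cup Z$ by keeping all arrows from $C$ into $V$, and one arrow from each member of $Z_0$ into $C\cup Z_1$. The skeleton of $H$ is connected. The nodes of $Z_0$ are roots with one child each. The nodes of $Z_1$ are sinks, and the only other possible sink is $v$.

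Let $o(p)$ and $e(p)$ count the directed root-to-sink paths of $H$ that start and end at $p$, respectively. For $\varepsilon>0$, define an auxiliary distribution $P^\varepsilon$ on $H$. A root $p$ takes state $j$ with probability proportional to $\varepsilon^{j\,o(p)}$, and every other node takes the minimum of the states of its parents. Define multilinear forms on $(\mathbb R^m)^k$ by

$$T_j(w_1,\dots,w_k)=\sum_{\xi}P^\varepsilon(v=j,Z=\xi)\prod_iw_i(\xi_i).$$

For each $i$, choose a basis $w_i^0,\dots,w_i^{m-1}$ of $\mathbb R^m$ in general position, and expand the all-ones vector as $\mathbf 1=\sum_c\kappa_i^cw_i^c$. For every state $\xi_i$, the numbers $\kappa_i^cw_i^c(\xi_i)$ sum to one over $c$. They form a signed transition matrix from $\xi_i$ to $c$. Passing each $z_i$ through its matrix gives

$$P_j(\mathbf z)=T_j(w_1^{c_1},\dots,w_k^{c_k})\prod_i\kappa_i^{c_i},\qquad\mathbf z=(c_1,\dots,c_k).\tag{2}$$

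This array is realized by real parameters of $G$:

- For $z_i\in Z_1$, compose its conditional table with the transition matrix.
- For $z_i\in Z_0$, factor the signed joint law of $(\xi_i,c_i)$ as the law of $c_i$ times that of $\xi_i$ given $c_i$. The denominators are non-zero in general position. Then sum out $\xi_i$ inside the table of the unique child of $z_i$.
- Give uniform tables to all nodes outside $H$.

**(iii) A spanning property.** We claim that, for some $\varepsilon>0$ and bases in general position, the following holds for every $i$ and $c$:

> (S) Every function on the slice $z_i=c$ has the form $\sum_jP_j\psi_j$, with all $\psi_j\in L_s(Z\setminus\{z_i\})$.

This is a maximal rank condition. It is unaffected by the common non-zero factor $\prod_i\kappa_i^{c_i}$ in (2), or by multiplying each $P_j$ by a non-zero constant. So we may drop that factor and check (S) for one choice of the vectors.

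Let $M(j,c)=1+[j=c]$, an invertible matrix without zero entries, and take $w_i^c(j)=M(j,c)\,\varepsilon^{-j\,e(z_i)}$. Expand $\varepsilon^{-j\,e(v)}T_j$ as a sum over the configurations of $H$ that have positive probability and satisfy $v=j$. Up to a common normalizing factor that tends to one, the exponent of $\varepsilon$ in a term is

$$\sum_{\text{root-to-sink paths}}(\text{state of first node}-\text{state of last node}).$$

States do not increase along arrows, so this exponent is non-negative. Every arrow lies on such a path and $H$ is connected, so the exponent is zero only for the constant configuration $j$. Hence

$$\varepsilon^{-j\,e(v)}\,T_j(w_1^{c_1},\dots,w_k^{c_k})\longrightarrow\prod_iM(j,c_i)\qquad(\varepsilon\to0).$$

It suffices to verify (S) for these limits. The products $\prod_{l\ne i}M(j_l,c_l)$, indexed by the sequences $(j_l)_{l\ne i}$, form a basis of the functions on the slice. In each sequence some state $j$ occurs at least $\lceil(k-1)/m\rceil$ times. The corresponding product equals $\prod_{l\ne i}M(j,c_l)$ times a function of at most $\lfloor(1-1/m)(k-1)\rfloor$ variables.

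A binomial variable is at least the floor of its mean with probability at least $1/2$ [12]. Thus $s\ge\lfloor(1-1/m)(d-1)\rfloor$, which proves (S). Fix a suitable $\varepsilon$.

**(iv) Surjectivity.** Regard the entries of the vectors $w_i^c$ as indeterminates, and suppose that $\Lambda$ is not onto over the resulting field of rational functions. Its first component is onto by (S), since multiplication by $[z_i=c]$ maps $L_s$ into $L_{s+1}$. The second component must therefore factor through the first. So there is a unique function $\gamma(\mathbf z)$, with values rational in the $w_i^c$, such that

$$\sum_{\mathbf z}\big([j=1]-\gamma(\mathbf z)\big)P_j(\mathbf z)\,\psi(\mathbf z)=0
\quad\text{for all }j\text{ and all }\psi\in L_{s+1}(Z).\tag{3}$$

Take $\psi\in[z_i=c]\,L_s(Z\setminus\{z_i\})$ in (3). By (S), these equations alone determine $\gamma$ on the slice $z_i=c$. After cancelling $\kappa_i^c$, they do not involve $w_i^{c'}$ for $c'\ne c$. Applying this for every $i$ gives

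$$\gamma(c_1,\dots,c_k)=\Gamma(w_1^{c_1},\dots,w_k^{c_k})$$

for a rational function $\Gamma$. The same $\Gamma$ serves for all configurations, by uniqueness and because permuting a basis merely permutes the states in (3).

Put $f_j=([j=1]-\Gamma)T_j$. Then

$$T_0f_1-T_1f_0=T_0T_1,\tag{4}$$

and (3) with $\psi=1$ reads

$$\sum_{c_1,\dots,c_k}f_j(w_1^{c_1},\dots,w_k^{c_k})\prod_i\kappa_i^{c_i}=0.\tag{5}$$

Specialize $w_i^0=\mathbf 1+\tau_i\omega_i$ and $w_i^1=\mathbf 1+\sigma_i\omega_i$, with indeterminate scalars $\tau_i,\sigma_i$ and indeterminate vectors $\omega_i$. No denominator vanishes: the bases remain bases, and each argument of $\Gamma$ still has algebraically independent entries. Now

$$\kappa_i^0=\frac{\sigma_i}{\sigma_i-\tau_i},\qquad\kappa_i^1=\frac{-\tau_i}{\sigma_i-\tau_i},\qquad\kappa_i^c=0\quad(c\ge2).$$

Write $T_j(\tau)$ and $f_j(\tau)$ for the values at $(\mathbf 1+\tau_i\omega_i)_i$, and set $F_j(\tau)=f_j(\tau)/(\tau_1\cdots\tau_k)$. Multiplying (5) by $\prod_i(\sigma_i-\tau_i)/(\sigma_i\tau_i)$ gives

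$$\sum_{S\subseteq\{1,\dots,k\}}(-1)^{|S|}F_j(\sigma_S,\tau_{S^c})=0.$$

Thus $F_j(\tau)$ is a sum of rational functions, each of which omits some $\tau_i$. Each $T_j(\tau)$ has degree at most one in every $\tau_i$. It follows that the operator $\partial=\prod_i\partial^2/\partial\tau_i^2$ annihilates $T_0F_1-T_1F_0$.

By (4), this last function is $T_0T_1/(\tau_1\cdots\tau_k)$. It is a Laurent polynomial whose exponents all lie in $\{-1,0,1\}$. Only the monomial with every exponent equal to $-1$ survives $\partial$, so

$$0=P^\varepsilon(v=0)\,P^\varepsilon(v=1)\prod_i2\tau_i^{-3}.$$

Both probabilities are positive, because every constant configuration has positive probability. This contradiction shows that $\Lambda$ is onto for real bases in general position, as required in (i). $\square$

### Proof of Proposition 4

Fix $q\in A=Z\cup\{u,v\}$ and use the fit $P_A$.

**(i) A supply of residuals.** If $q\in\{u,v\}$, put $Y=Z$, $\ell=s+1$ and $\chi=1$. If $q\in Z$, put $Y=Z\setminus\{q\}$, $\ell=s$ and $\chi=[q=1]$. For a configuration $\mathbf y$ of $Y$, let $\hat{\mathbf y}$ be the corresponding configuration of $Z$, with $q=1$ in the second case. Define

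$$a(\mathbf y)=P(u=1\mid\hat{\mathbf y}),\qquad b_j(\mathbf y)=P(v=j\mid\hat{\mathbf y}).$$

Let $K$ be the field generated by the parameters of all nodes other than $u$. If $q\in Z$, also adjoin the numbers $P(u=1\mid\mathbf z)$ with $q\ne1$. No variable of $Z\cup\{v\}$ descends from $u$, so the joint probabilities of these variables belong to $K$.

Since $Z\subseteq\Pi(u)$, the numbers $P(u=1\mid\mathbf z)$ are non-zero linear forms in disjoint sets of parameters of $u$, with coefficients that depend only on the other nodes. Hence the $a(\mathbf y)$ are algebraically independent over $K$.

For a vector $g=(g_1,\dots,g_{m-1})$ of functions of $Y$, put

$$\psi_g=\sum_{j\ge1}g_j\,([v=j]-b_j).$$

Let $J$ be the space of all $g$ such that $\psi_g(j,\cdot)\in L_\ell(Y)$ for every state $j$. It is defined by linear equations over $K$. Let $\mathcal N=\{g\in J:ag\in J\}$.

For $g\in\mathcal N$, consider $\varphi=\chi\,([u=1]-a)\,\psi_g$. This is a sum of functions that each depend only on $\{u,v,q\}$ and $\ell$ variables of $Y$, hence on at most $r$ variables. The same is true of the function $h$ in Definition 2.2. Since $I(u,v\mid Z)$ holds, both conditional means of $\varphi$ vanish. So $\varphi$ is a residual, and it remains to choose $g\in\mathcal N$ with $E_P[h]\ne0$.

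**(ii) Each evaluation map $\mathcal N\to\mathbb R^{m-1}$, $g\mapsto g(\mathbf y)$, is onto.** Fix $j\ge1$. By (F4), some $g_j\ne0$ has $g_j,\,g_ja,\,g_jb_j,\,g_jab_j\in L_\ell(Y)$. The existence of such a function with $g_j(\mathbf y)\ne0$ is a rank condition, and it holds for some $\mathbf y$. By (F1) and (F2), it holds for every $\mathbf y$. Setting the other components to zero gives a member of $\mathcal N$, which proves the claim.

**(iii) The expectation of $h$.** Direct calculation gives

$$E_P[h]=\begin{cases}
\sum_{\mathbf y}P(v=1,\mathbf y)\,\psi_g(1,\mathbf y),&q=u,\\[3pt]
\sum_{\mathbf y}P(\mathbf y)\,a(\mathbf y)\,(1-a(\mathbf y))\,g_1(\mathbf y),&q=v,\\[3pt]
\sum_{\mathbf y}\big(c(\mathbf y)+P(v=1,\hat{\mathbf y})\,a(\mathbf y)\big)(1-a(\mathbf y))\,\psi_g(1,\mathbf y),&q\in Z,
\end{cases}$$

where $c(\mathbf y)=P(u=1,v=1,\mathbf y,q\ne1)\in K$.

Identify linear forms in $g$ with their coefficient vectors, which are divided into blocks indexed by $\mathbf y$. In each case the form above is $\alpha+a\beta+a^2\gamma$, where $\alpha,\beta,\gamma$ have entries in $K$ and $a$ multiplies block $\mathbf y$ by $a(\mathbf y)$.

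Suppose that the form vanishes on $\mathcal N$. Since $\mathcal N^\perp=J^\perp+aJ^\perp$, we can write

$$\alpha+a\beta+a^2\gamma=\eta+a\eta',\qquad\eta,\eta'\in J^\perp.\tag{6}$$

By (F3), for each $\mathbf y$ there is a derivation $D_{\mathbf y}$ that vanishes on $K$, sends $a(\mathbf y)$ to one, and sends the other values of $a$ to zero. It preserves $J^\perp$, because that space has a basis over $K$.

Apply $D_{\mathbf y}$ to (6). It shows that block $\mathbf y$ of $\beta+2a\gamma-\eta'$, extended by zeros, equals $D_{\mathbf y}\eta+aD_{\mathbf y}\eta'$, which lies in $\mathcal N^\perp$. By (ii), a vector of $\mathcal N^\perp$ supported on one block is zero. Therefore $\eta'=\beta+2a\gamma$.

Apply $D_{\mathbf y}$ to this identity. Block $\mathbf y$ of $2\gamma$, extended by zeros, lies in $J^\perp\subseteq\mathcal N^\perp$, so it is zero too. Thus $\gamma=0$ and $\eta'=\beta$, and (6) gives $\alpha=\eta\in J^\perp$.

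If $q=v$ or $q\in Z$, the displayed formulas have $\gamma\ne0$, a contradiction. If $q=u$, every function $\psi(v,Z)$ with $E_P[\psi\mid Z]=0$ has the form $\psi_g$. Proposition 3 then supplies a member of $J$ on which $\alpha$ does not vanish, again a contradiction. $\square$

### Proof of Proposition 5

Put $Z'=Z\setminus\{q\}$, and let $R$ be the fit. Define the functions $a=R(q=1\mid Z',x=1)$ and $b=R(y=1\mid Z',x=1)$ of $Z'$. Choose $g\ne0$ by (F4), with $\ell=s$. Then

$$\varphi=[x=1]\,g\,([q=1]-a)([y=1]-b)$$

is a residual of $R$.

Take $\mathbf z'$ with $g(\mathbf z')\ne0$. Proposition 1, applied at the sink $x$ with $f=[Z'=\mathbf z',\,q=j]$, gives

$$g(\mathbf z')\,\big([j=1]-a(\mathbf z')\big)\,P(\mathbf z',q=j)\,\big(P(y=1\mid\mathbf z',q=j)-b(\mathbf z')\big)=0 .$$

As $0<a<1$, the probability $P(y=1\mid\mathbf z',q=j)$ does not depend on $j$. By (F1), this is an identity in $\theta$. By (F2), it holds for every configuration of $Z'$ and every state of $y$. Hence $I(q,y\mid Z')$ holds. $\square$

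### Proof of Proposition 6

Let $x$ be a sink and $Q=\Pi(x)$. Condition (A1) follows from Proposition 2. For $y\notin F$, the statement $I(x,y\mid Q)$ is true. Suppose that $I(x,y\mid Z)$ is true and that the rule defining $\mathcal Z_y$ removes $q$ from $Z$. Proposition 5 gives $I(q,y\mid Z\setminus\{q\})$. Contraction and decomposition then give $I(x,y\mid Z\setminus\{q\})$. So all statements in (A2) are true, and Proposition 4 certifies them.

Conversely, let $(x,Q)$ be admissible, and fix a topological ordering of $G$.

**(i) If $c\in F$ equals or follows $x$, then every earlier member of $F$ is a parent of $c$.** Suppose first that some $y\in Q$ is not adjacent to $x$. Let $u$ be the later of $x$ and $y$, and let $v$ be the other. By Proposition 4, $I(u,v\mid\Pi(u))$ is certified at $x$, contrary to (A1). So all members of $Q$ are adjacent to $x$, which proves the case $c=x$.

If $c\in Q$ follows $x$, then $x\in\Pi(c)$. An earlier $v\in F\setminus\Pi(c)$ would make $I(c,v\mid\Pi(c))$ certified at $x$, again contrary to (A1).

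**(ii) Every family containing $x$ lies in $F$.** Otherwise, let $c$ be the last node with $x\in\mathrm{Fa}(c)$ and $\mathrm{Fa}(c)\not\subseteq F$. By (i) and the choice of $c$, each member of $F$ after $c$ has exactly the earlier members of $F$ as its parents.

Suppose that $c\notin F$. Then $c$ has no descendant in $F$, because a directed path from $c$ would enter $F$ at a later node with a parent outside $F$. By Proposition 2, $I(x,c\mid Q)$ is not certified at $c$. This contradicts (A2).

Suppose that $c\in F$, and choose $y\in\Pi(c)\setminus F$. For each $q\in F$ after $c$, the statement $I(q,y\mid\Pi(q))$ is true and so has a fit. Removing these nodes from $Q$, from last to first, shows that

$$Z=\{q\in Q:\ q\text{ does not follow }c\}$$

belongs to $\mathcal Z_y$. The last node of $Z\cup\{x,y\}$ is $c$, and $\{x,y\}\subseteq\mathrm{Fa}(c)$. By Proposition 2, $I(x,y\mid Z)$ is not certified at $c$. This also contradicts (A2).

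**(iii) Reversals.** By (i) and (ii), the parents of $x$ are the earlier members of $F$, and its children are the later members $c_1,\dots,c_t$, listed in order. The parents of each $c_i$ are exactly the members of $F$ before it. Reverse $x\to c_1,\dots,x\to c_t$ in turn. Each arrow is covered when it is reversed, and finally $x$ is a sink with parent set $Q$. $\square$

### Proof of Theorem 1

First let $P$ be generic. A covered reversal exchanges the in-degrees of its endpoints, so it preserves the in-degree bound and the number of parameters. Before and after the reversal, the parameters generate the same field as the joint probabilities. Hence genericity is preserved. Deleting a sink also preserves it.

By Proposition 6, an admissible pair exists, and any admissible pair describes a sink and its parents in an equivalent dag. The remaining variables have a generic distribution for the remaining dag. Adding the same sink to two equivalent dags gives equivalent dags. Induction on $n$ therefore proves that the output is correct.

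Having a fit and being certified are conditions given by quantified polynomial equations and inequalities over $\mathbb Q$. By the Tarski–Seidenberg theorem [2], each is a Boolean combination of sign conditions on polynomials over $\mathbb Q$ in the table entries.

Substitute the parametrization of $G$ into all these polynomials, and let $f_G$ be the product of those that do not become identically zero. If $f_G(\theta)\ne0$, all the signs are constant in a neighbourhood of $\theta$. That neighbourhood contains a generic point, so the output at $\theta$ is correct.

For fixed $d$ and $m$, only finitely many such formulas occur, up to renaming the variables. Step 1 therefore takes $O(n^{d+2})$ operations. In each round, one scan of the statements within $W$ records the triples $(x,u,v)$ that violate (A1). There are $O(n^{d+1})$ candidate pairs, and each is then checked in $O(n)$ operations. Since there are $n$ rounds, the total is $O(n^{d+3})$. $\square$

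### Proof of Corollary 1

Let $S$ be the set of table vectors that have one of the properties tested in Step 1. Let $S_t\subseteq S$ consist of those with a witness in which every entry of $R$ is at least $t$. For a certificate, also require $\max|\varphi|\le1$ and $|E_R[h]|\ge t$. The sets $S_t$ are compact, form a semialgebraic family, and increase to $S$ as $t\downarrow0$.

Accept the property when the estimated vector lies within $N^{-1/3}$ of $S_t$, where $t=1/\lceil\log N\rceil$. With probability tending to one, the estimated vector lies within $N^{-1/3}$ of the true vector $\mu$.

If $\mu\in S$, then $\mu\in S_t$ for large $N$, so the property is accepted with probability tending to one. If $\mu\notin S$, the function $t\mapsto\min\{1,\operatorname{dist}(\mu,S_t)\}$ is positive and semialgebraic. Such a function is at least $t^C$ for some $C$ and all small $t$ [2]. This eventually exceeds $2N^{-1/3}$, so the property is rejected with probability tending to one.

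There are finitely many decisions, and Theorem 1 applies when all of them are correct. $\square$

### Proof of Theorem 2

Let $y\to x$ be the deleted arrow, let $Z$ be the other $d-1$ variables, and put $A=Z\cup\{x,y\}$.

**(i) A choice of states.** We find states $i(\mathbf z)$ and $j(\mathbf z)$ with the following property:

> (T) If $\varphi\in L_r(A)$ vanishes at every configuration with $x=i(\mathbf z)$ or $y=j(\mathbf z)$, then $\varphi=0$.

If a matroid on $E$ has a transitive group of automorphisms, then

$$\operatorname{rk}S\ge|S|\,\frac{\operatorname{rk}E}{|E|}\qquad\text{for all }S\subseteq E.\tag{7}$$

This follows by averaging $|S\cap B|$ over the images $B$ of one basis. In both cases below, permutations of states provide the transitive group.

In case (a), let $E$ be the set of configurations of $Z$, represented by their evaluation functionals on $L_r(Z)$. By (1), $\operatorname{rk}E\le|E|/m$. By (7),

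$$|E\setminus S|\ge m(\operatorname{rk}E-\operatorname{rk}S)\qquad\text{for all }S\subseteq E.$$

Edmonds' base packing theorem [17] says that this condition gives $m$ disjoint bases $E_0,\dots,E_{m-1}$. Put $i(\mathbf z)=i$ on $E_i$, and make the remaining choices arbitrarily. For $\varphi$ as in (T), each function $\varphi(i,j,\cdot)\in L_r(Z)$ vanishes on $E_i$, and so is zero.

In case (b), let $E$ be the set of configurations of $A$, represented by their indicators in the quotient $\mathbb R^E/L_r(A)$. By (1), $\operatorname{rk}E\ge|E|/4$. Partition $E$ into groups of four according to $\mathbf z$. By (7), the union of any $t$ groups has rank at least $t$. Rado's theorem [17] says that this condition gives an independent set with one member from each group.

No non-zero member of $L_r(A)$ is supported on this independent set. Let $i(\mathbf z)$ and $j(\mathbf z)$ be the states opposite to those of the chosen member. Then (T) holds.

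**(ii) A common open set of tables.** The positive multiples of the distributions of $G_0$ are the products $\alpha(x,Z)\beta(y,Z)$ with $\alpha,\beta>0$. Map a real pair $(\alpha,\beta)$ to the linear functional $\varphi\mapsto\sum\varphi\,\alpha\beta$ on $L_r(A)$.

At $\alpha=[x=i(\mathbf z)]$ and $\beta=[y=j(\mathbf z)]$, a function $\varphi$ annihilates the image of the differential exactly when it vanishes as in (T). So the differential is onto there, and also at nearby positive pairs. After normalization, the map from the parameters of $G_0$ to the affine space of $r$-tables is a submersion at some point.

The corresponding map for $G_1$ is a submersion everywhere, and $G_1$ represents every positive distribution. Hence there is a non-empty open set $O$ of table vectors over which each map restricts, in suitable local coordinates, to a projection $O\times O'\to O$.

If a rule is correct almost everywhere for $G_i$, Fubini's theorem shows that it returns the class of $G_i$ almost everywhere on $O$. This cannot hold for both $i=0$ and $i=1$. $\square$

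### Proof of Corollary 2

The variable $B_{d-1}$ has mean $\mu=(1-1/m)(d-1)$ and variance at most $\min\{d/4,\,d/m\}$. Cantelli's inequality gives $\Pr(B_{d-1}>\mu+\sqrt d)\le1/5$. So $r^*\le\mu+\sqrt d+3$ by Theorem 1. Chebyshev's inequality gives $\Pr(B_{d-1}\le\mu-\sqrt d)\le1/m$. So $r^*>\mu-\sqrt d$ by Theorem 2(a). This proves the first assertion.

For $m=2$, the two theorems give $\rho_2(d+1)\le r^*\le\rho_2(d-1)+3$. It remains to check that $\rho_2(k+2)\ge\rho_2(k)+1$. Put $t=\rho_2(k)-1$, so that $\Pr(B_k>t)\ge1/4$. We have

$$\Pr(B_{k+2}>t+1)=\Pr(B_k>t)+\tfrac14\big(\Pr(B_k=t)-\Pr(B_k=t+1)\big).$$

If $t\ge(k-1)/2$, the last term is non-negative. Otherwise $t+2\le(k+2)/2$, and the left side is at least $1/2$ by symmetry. In both cases it is at least $1/4$, as required. The asymptotic formula follows from the Berry–Esseen theorem. $\square$
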